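\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DIV}{\mathit{DIV}}
\newcommand{\CON}{\mathit{CON}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\quad}

\begin{document}
\title{The Price of Myopic Resource Allocation on Cooperative Graphs Is the Path Length, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of myopic resource allocation}
\institute{}
\maketitle

\begin{abstract}
A myopic algorithm reserves bandwidth for every path of a network, using only the allocation matrices on that path, and must never over-allocate. The GMA algorithm of Giuliari, Wyss, Legner, and Perrig does this Pareto optimally, yet it can leave two nodes with an exponentially small part of their fair share. Its authors left global optimality and fairness open.

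We determine, up to logarithmic factors, how close a myopic algorithm can come to a central planner on \emph{cooperative} graphs. In these graphs the matrices are symmetric, both ends of a link offer the same total, and nodes that terminate traffic also relay it, U-turns included. We measure the bandwidth of a pair of nodes over all its paths, including those with loops. Our \emph{multiscale myopic allocation} (MMA) algorithm is within a factor $L\cdot\mathrm{polylog}(NU)$ of every centralized allocation on paths of length at most $L$, where $N$ is the size of the graph and $U$ bounds the range of its matrix entries. This holds for all $L$ and for all symmetric, nondecreasing, concave objectives that vanish at zero, simultaneously. Every myopic algorithm loses $\Omega(L)$ for max-min and for proportional fairness. Without either of the last two conditions, the worst-case loss for max-min fairness is exponential.
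\end{abstract}

\section{Introduction}

A network of independent operators has no planner who could divide its bandwidth. Giuliari, Wyss, Legner, and Perrig~\cite{gma} showed that guarantees are possible nonetheless. Each node publishes a matrix that limits the traffic between any two of its interfaces. Their global myopic allocation (GMA) algorithm computes the allocation of a path from the matrices along it, and all paths can use their allocations at the same time. They proved that GMA is Pareto optimal. They also asked whether a myopic algorithm can be optimal for a global objective, such as the sum of the allocations, and raised the question of fairness.

Pareto optimality says little about either question. On a line of $n$ nodes with unit links and proportional sharing, a planner can give $1/n^2$ to every pair. GMA gives the two ends at most $2^{1-n}$, even after adding up all paths between them. One may suspect that such decay is the cost of myopia: every turn that a path does not take could hide an arbitrary network, for which bandwidth must be left.

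We show that the true cost is much smaller on \emph{cooperative} graphs, whose matrices are symmetric, balanced across links, and permit relaying. Consider such a graph with $N$ interfaces, $n$ communicating nodes, and positive matrix entries in $[1/U,U]$. Our \emph{multiscale myopic allocation} (MMA) algorithm averages GMA over $O(K)$ local transformations of the matrices, where $K=O(\log NU)$ suffices. Compare it with any centralized allocation on paths of length at most $L$. For every $k$, the $k$ worst-served pairs under MMA together receive at least a $1/\alpha$ fraction of what the $k$ worst-served pairs receive from the planner, where
\[
 \alpha=O(LK\log^2 n)
\]
(Theorem~\ref{thm:main}). One allocation therefore approximates total throughput, proportional fairness, and max-min fairness together. A variant that needs no bound on $N$ or $U$ loses another factor $O(\log^2K)$.

The factor $L$ is necessary for every myopic algorithm, already on cooperative graphs of size polynomial in $L$ (Theorem~\ref{thm:linear}). Balance, relaying, and paths with loops are each needed to avoid an exponential loss (Theorem~\ref{thm:exp}). We also answer the question about the sum on balanced graphs: there, GMA itself is within a factor $L$ of the planner, and no myopic algorithm improves this by more than a constant (Theorems~\ref{thm:sum} and~\ref{thm:linear}).

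\para{Scope of the assumptions}
Cooperation restricts the policies of the nodes and leaves the topology free. Every undirected capacitated network is cooperative under proportional sharing. Any other symmetric policy can be made cooperative by a local change that keeps at least half of each matrix entry, provided that the node accepts some additional turns. MMA is also safe when nodes do not cooperate: on every graph it avoids over-allocation and gives each path at least half of its GMA allocation.

\section{Preliminaries: formalizing global optimality}

\para{Allocation graphs}
We work in the model of~\cite{gma}. The network is a finite simple graph. A \emph{link} joins two interfaces, one at each end, and consists of two opposite directed \emph{edges}. Every node also has a local interface $\bot$, where its own traffic starts and ends, and a nonnegative \emph{allocation matrix} $M$. The \emph{pair allocation} $M_{ij}$ limits the traffic that enters at $i$ and leaves at $j$. We set $M_{\bot\bot}=0$ and explicitly allow the other diagonal entries, which describe \emph{U-turns}. Write
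\[
 \DIV_i=\sum_j M_{ij},\qquad \CON_j=\sum_i M_{ij},\qquad b=\DIV_\bot ,
\]
and $b_v$ for the value of $b$ at node $v$. At a link, these sums are at most the capacities of its edges, so it is enough to respect the pair allocations.

A \emph{path} of length $\ell\ge2$ enters its first node at $\bot$, follows $\ell-1$ edges, and leaves its last node at $\bot$. It may repeat nodes and edges. Its \emph{view} is the sequence of triples $(M^{(k)},i^k,j^k)$, $1\le k\le\ell$, of the matrices it meets and the interfaces it uses. It is \emph{valid} if all pair allocations it uses are positive.

An \emph{allocation} assigns nonnegative numbers to paths. It is \emph{feasible} if the load on every interface pair, counting repeated traversals, is at most the pair allocation. An algorithm is \emph{myopic} if it meets the two requirements of~\cite{gma}:
\begin{description}
\item[C1 No-over-allocation:] Its allocation is feasible on every allocation graph.
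\item[C2 Locality:] The allocation of a path depends only on its view.
\end{description}

\para{Comparing with a planner}
A \emph{terminal} is a node whose local row or column is nonzero. Let $n\ge2$ be the number of terminals, $P$ the set of ordered pairs of distinct terminals, and $N$ the number of interfaces in the graph, local ones included. The \emph{total} $x(s,t)$ of an allocation is its sum over all paths from $s$ to $t$. Let $\low_k(x)$ be the sum of the $k$ smallest totals on $P$. An \emph{$L$-allocation} is any feasible allocation supported on paths of length at most $L$. It may depend on the entire graph and on the objective.
\begin{description}
\item[Glob Global optimality:] Totals $y$ \emph{$\alpha$-approximate} totals $x$ if
\[
 \low_k(y)\ge\low_k(x)/\alpha\qquad\text{for all }1\le k\le|P|.
\]
\end{description}
This is approximate majorization. By Goel and Meyerson~\cite{gm}, it implies $\Phi(y)\ge\Phi(x)/\alpha$ for every symmetric, nondecreasing, concave $\Phi\colon\mathbb{R}_{\ge0}^P\to\mathbb{R}$ with $\Phi(0)=0$. Examples are the sum, the geometric mean (proportional fairness), and the minimum (max-min fairness).

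\para{Cooperative graphs}
A graph is \emph{cooperative} if it satisfies three conditions.
\begin{description}
\item[N1 Symmetry:] Every allocation matrix is symmetric.
\item[N2 Balance:] If an edge leads from interface $j$ of $u$ to interface $i$ of $v$, then $\CON^{(u)}_j=\DIV^{(v)}_i$.
\item[N3 Relaying:] At every node, $b\,M_{ij}\ge M_{i\bot}M_{\bot j}$ for all non-local $i,j$, including $i=j$.
\end{description}
N3 says that the transit a node offers would suffice to send the traffic it receives onward, in the proportions of its own traffic.

Suppose that each link has the same capacity in both directions. For a node with link capacities $c_i$, \emph{proportional sharing} is the policy
\begin{equation}\label{eq:prop}
 M_{\bot i}=M_{i\bot}=\frac{c_i}{2},\qquad M_{ij}=\frac{c_ic_j}{2\sum_k c_k}.
\end{equation}
It has $\DIV_i=c_i$ and satisfies N3 with equality, so it yields a cooperative graph.

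Other symmetric policies can be completed as follows. Halve $M$ and, if $b>0$, add $M_{i\bot}M_{\bot j}/(2b)$ to each non-local entry, where all quantities refer to the original matrix. Now N3 holds, and row $i$ sums to $(\DIV_i+M_{i\bot})/2\le c_i$. Raise the diagonal entry until the row sums to $c_i$. The resulting graph is cooperative, and half of any previously feasible allocation is feasible in it.

\section{Introducing the MMA algorithm}

We reach MMA in three steps. The first explains the decay of GMA, the second removes it at one scale, and the third combines the scales.

\subsection{Step 1: GMA as a random walk}

GMA gives zero to invalid paths. To a valid path it gives
\begin{equation}\label{eq:gma}
 \G(\pi)=\min_{1\le r\le\ell}\ \prod_{k<r}\frac{M^{(k)}_{ij}}{\CON^{(k)}_j}\cdot M^{(r)}_{ij}\cdot\prod_{k>r}\frac{M^{(k)}_{ij}}{\DIV^{(k)}_i},
\end{equation}
where $i,j$ stand for the interfaces used at the node in question~\cite{gma}. Under N2, all terms of the minimum are equal. The term $r=1$ describes a random walk. Each terminal $s$ releases mass $b_s$, and mass that enters a node at $i$ leaves at $j$ with probability $M_{ij}/\DIV_i$. It stops when $j=\bot$. Then $\G(\pi)$ is the mass that follows $\pi$.

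\begin{example}
Take a line of $n$ nodes with unit capacities and policy~\eqref{eq:prop}. The first node releases mass $1/2$, and the walk stops with probability $1/2$ at each node it enters. At most $2^{1-n}$ reaches the last node.
\end{example}

\subsection{Step 2: relaying instead of stopping}

The walk travels further if terminals release less mass and relay part of what they would otherwise absorb. For a \emph{scale} $\sigma>0$ and non-local $i,j$, define
\begin{equation}\label{eq:scale}
\begin{gathered}
 M^\sigma_{\bot j}=\frac{\sigma M_{\bot j}}{\sigma+b},\qquad
 M^\sigma_{i\bot}=\frac{\sigma M_{i\bot}}{\sigma+b},\\
 M^\sigma_{ij}=M_{ij}+\min\Bigl\{M_{ij},\ \frac{M_{i\bot}M_{\bot j}}{\sigma+b}\Bigr\}.
\end{gathered}
\end{equation}
Let $\G^\sigma$ be GMA applied to the matrices $M^\sigma$. Each terminal now releases at most $\sigma$, however large its capacity is.

\begin{example}
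On the line, the walk for $\sigma=1/n^2$ takes about $n^2$ steps, which is enough to spread over all $n$ nodes. One expects every pair to receive about $\sigma/n=1/n^3$. Corollary~\ref{cor:plain} confirms this for MMA up to logarithmic factors.
\end{example}

\subsection{Step 3: all scales at once}

Small scales serve distant pairs and large scales serve close ones. The right scale varies within a graph and cannot be read from a single path. We therefore share the capacity among the scales $\Sc_K=\{2^{-K},2^{-K+1},\dots,2^K\}$, for an integer $K\ge1$. The \emph{multiscale myopic allocation (MMA) algorithm} is
\begin{equation}\label{eq:mma}
 \boxed{\ \A_K(\pi)=\frac12\,\G(\pi)+\frac1{4(2K+1)}\sum_{\sigma\in\Sc_K}\G^\sigma(\pi).\ }
\end{equation}
The number $K$ is a fixed protocol constant. A version without any parameter is the convex combination $\A_*=\sum_{r\ge1}\A_{2^r}/(r(r+1))$.

\section{Proofs of MMA's properties}

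Locality is immediate from \eqref{eq:gma}--\eqref{eq:mma}. We first prove no-over-allocation. We then bound every $L$-allocation spectrally by GMA, and turn this bound into global optimality of MMA. Appendix~\ref{app:supp} shows that $\A_K$ keeps the usability, efficiency, and monotonicity of GMA.

\subsection{Proof of no-over-allocation (C1)}

\begin{lemma}\label{lem:feasible}
$\A_K$ and $\A_*$ are feasible on every allocation graph.
\end{lemma}
\begin{proof}
Feasibility of $\G$ is proved in~\cite{gma}. We include an argument that covers U-turns and repeated traversals. Fix an interface pair. Whenever it occurs at position $r$ of a path, bound $\G$ by the $r$th term of~\eqref{eq:gma}. The second product in this term is the probability that a walk started at the pair follows the rest of the path and stops. These probabilities sum to at most $1$ over all suffixes. The same holds for the first product and a backward walk. Hence the load is at most $M_{ij}$.

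In the same way, $\G^\sigma$ causes load at most $M^\sigma_{ij}\le2M_{ij}$. Each of the two terms of~\eqref{eq:mma} thus contributes at most $M_{ij}/2$. Convex combinations preserve feasibility. \qed
\end{proof}

\subsection{Proof of a spectral bound for GMA}

Let $Q(s,t)$ be the totals of GMA, including those with $s=t$. For totals $x$ and a real function $f$ on the terminals, put
\[
 \E_x(f)=\frac12\sum_{s,t}x(s,t)\,\bigl(f(s)-f(t)\bigr)^2 .
\]

\begin{lemma}\label{lem:spectral}
Assume N2. Then $\sum_tQ(s,t)=b_s$ for every terminal $s$, and the totals $x$ of every $L$-allocation satisfy $\E_x(f)\le L\,\E_Q(f)$ for all $f$.
\end{lemma}
\begin{proof}
Form the \emph{flow graph}, whose vertices are the terminals and the edges of the network. Each positive pair allocation becomes an arc of that weight, from its incoming edge or terminal to its outgoing edge or terminal. By N2, an edge $e$ has the same in-weight and out-weight, say $w_e$. Let $Z$ be the set of edges from which no terminal can be reached. All arcs that start in $Z$ end in $Z$, so by the equality of weights no other arc ends in $Z$. We delete $Z$, which meets no valid path.

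The walk of Step~1 is the random walk on the flow graph, stopped when it next reaches a terminal. It stops almost surely, which gives the row sums of $Q$. Let $g_e$ be the mass that visits $e$, counted with multiplicity. With $w(\cdot,\cdot)$ denoting arc weights,
\[
 g_e=\sum_{s}w(s,e)+\sum_{e'}g_{e'}\,\frac{w(e',e)}{w_{e'}} .
\]
This system has a unique solution because the walk stops almost surely, and $g_e=w_e$ solves it. So the mass that traverses each arc equals its weight.

Extend $f$ to edges by letting $f(e)$ be the expected value of $f$ at the terminal where the walk from $e$ stops. Along a walk from $s$, every increment of $f$ after the first has conditional mean zero. The increments are therefore orthogonal, and the expected square of their sum is the expected sum of their squares. Summing over all released mass gives
\begin{equation}\label{eq:energy}
 2\,\E_Q(f)=\sum_{\text{arcs }(u,v)}w(u,v)\,\bigl(f(u)-f(v)\bigr)^2 .
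\end{equation}
A valid path from $s$ to $t$ of length at most $L$ consists of at most $L$ arcs. By Cauchy--Schwarz, $(f(s)-f(t))^2$ is at most $L$ times the sum of the squared increments along it. Multiply by the allocation of the path and sum over paths. Feasibility bounds the result by $L$ times the right side of~\eqref{eq:energy}. \qed
\end{proof}

\begin{theorem}\label{thm:sum}
In every graph that satisfies N2, the totals $x$ of every $L$-allocation satisfy $\sum_Px\le L\sum_PQ$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:spectral} to the indicator $\delta_s$ of each terminal, and add up. \qed
\end{proof}

\subsection{Proof of global optimality (Glob)}

In this subsection the graph is cooperative, its positive entries lie in $[1/U,U]$, and $2^K\ge8N^3U$. By N1, reversing a path does not change~\eqref{eq:gma}, so $Q$ is symmetric. Its Laplacian $\Lambda=\mathrm{diag}(b)-Q$ satisfies $\E_Q(f)=\langle f,\Lambda f\rangle$. With $D_\sigma=\sigma I+\mathrm{diag}(b)$, define
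\begin{equation}\label{eq:R}
 R_\sigma=\sigma(\sigma I+\Lambda)^{-1}=\sigma\sum_{r\ge0}(D_\sigma^{-1}Q)^rD_\sigma^{-1},
 \qquad z=\sum_{\sigma\in\Sc_K}\sigma R_\sigma .
\end{equation}
The matrix $R_\sigma$ is symmetric, and its rows are probability distributions.

\begin{lemma}\label{lem:totals}
For $(s,t)\in P$, the total of $\G^\sigma$ is $\sigma R_\sigma(s,t)$.
\end{lemma}
\begin{proof}
By N3, the second term attains the minimum in~\eqref{eq:scale}. Hence $M^\sigma$ is symmetric and has the same non-local row sums as $M$, so N2 still holds. At a terminal,
\[
 M^\sigma_{ij}=M_{ij}+M_{i\bot}\cdot\frac{b}{\sigma+b}\cdot\frac{M_{\bot j}}{b},
\]
and the other nodes are unchanged. The walk for $M^\sigma$ is thus the walk for $M$, restarted with probability $b_v/(\sigma+b_v)$ whenever it stops at a terminal $v$. Terminal $s$ releases mass $\sigma b_s/(\sigma+b_s)$. Walks with $r\ge1$ segments contribute the matrix $\sigma^2(D_\sigma^{-1}Q)^rD_\sigma^{-1}$. The missing term $r=0$ of~\eqref{eq:R} is diagonal. \qed
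\end{proof}

We need two facts about the matrices $R_\sigma$. Both are proved in Appendix~\ref{app:aux}. \emph{Components} are those of the graph of positive entries of $Q$.

\begin{lemma}\label{lem:scale}
For distinct $s,t$ in the same component, there is a scale $\sigma=\sigma_{st}=\sigma_{ts}\in\Sc_K$ at which the rows $p=R_\sigma(s,\cdot)$ and $q=R_\sigma(t,\cdot)$ satisfy
\[
 \tfrac14\le\tfrac12\|p-q\|_1\le\tfrac34
 \qquad\text{and}\qquad
 \langle p,q\rangle\le8z(s,t)/\sigma .
\]
\end{lemma}

\begin{lemma}\label{lem:test}
Let $\sigma,\eta,\mu,h>0$, and let $s,t,a,c$ be terminals.
\begin{enumerate}
\item[(a)] If $f=\min\{(R_\sigma(s,\cdot)-R_\sigma(t,\cdot))_+,\ \eta\}$, then $\E_Q(f)\le\sigma\eta$.
\item[(b)] If $f=\min\{R_\sigma(\cdot,a),\ \mu R_\sigma(\cdot,c),\ \mu h\}$, then $\E_Q(f)\le\mu\sigma\min\{R_\sigma(a,c),h\}$.
\end{enumerate}
\end{lemma}

The next lemma is the central step. Fix a target $\theta$ for the totals. The planner may favor pairs on which $z$ misses the target. We charge its bandwidth on each such pair $(s,t)$ to the endpoints $(a,c)$ of two independent walks from $s$, run at scale $\sigma_{st}$. Lemma~\ref{lem:test}(a) shows that a constant part of the charge lands on pairs that the planner serves poorly. Lemma~\ref{lem:test}(b) shows that $z$ can pay for it there.

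\begin{lemma}\label{lem:core}
Let $\gamma=\lceil\log_2n\rceil+6$ and $\varepsilon=2^{-29}\gamma^{-2}$. If $x\colon P\to\mathbb{R}_{\ge0}$ satisfies $\E_x\le\varepsilon\,\E_Q$, then for every $\theta>0$,
\[
 \sum_P\min\{z,\theta\}\ \ge\ \sum_P\min\{x,\theta\}.
\]
\end{lemma}
\begin{proof}
Replace $x$ by $\min\{x,\theta\}$ and then average it with its transpose. This preserves the hypothesis and the right side. So assume that $x$ is symmetric and $x\le\theta$. Define the subsets
\[
 J=\{z<\theta\text{ and }x>0\},\qquad F=\{x\le\theta/2\}
\]
of $P$. Checking the cases $z<\theta$ and $z\ge\theta$ shows that, at every pair,
\[
 \min\{z,\theta\}-x\ \ge\ \tfrac12\min\{z,\theta\}\,\mathbf 1_F-x\,\mathbf 1_J .
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
 \sum_Jx\ \le\ \frac12\sum_F\min\{z,\theta\}.
\end{equation}

\para{Choosing where to charge}
Let $(s,t)\in J$. The hypothesis, applied to the indicator of a component, shows that $s$ and $t$ lie in the same component. Take $\sigma,p,q$ from Lemma~\ref{lem:scale} and put $h=256\,\theta/\sigma$, so that $\langle p,q\rangle\le h/32$.

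Let $J'$ consist of the pairs in $J$ for which $\sum_{c:\,p_c\le q_c}p_c\ge1/8$. Since $\sum_c\min\{p_c,q_c\}\ge1/4$, at least one of $(s,t)$ and $(t,s)$ is in $J'$. Hence $\sum_Jx\le2\sum_{J'}x$. For $(s,t)\in J'$, define the disjoint sets
\[
 A_{st}=\Bigl\{a: q_a\le\tfrac78p_a,\ p_a\ge\tfrac1{32n}\Bigr\},\qquad
 B_{st}=\Bigl\{c: p_c\le q_c,\ \tfrac1{32n}\le p_c\le h\Bigr\}.
\]
Both have $p$-mass at least $1/16$, as follows. The entries of $p$ below $1/(32n)$ have mass at most $1/32$. We have $\sum_a(p_a-q_a)_+\ge1/4$, and the terms with $q_a>\frac78p_a$ contribute at most $1/8$. This leaves at least $3/32$ for $A_{st}$. The entries with $h<p_c\le q_c$ have mass at most $\langle p,q\rangle/h\le1/32$. This leaves at least $1/16$ for $B_{st}$. In particular $B_{st}$ is nonempty, so $h\ge1/(32n)$ and
\begin{equation}\label{eq:range}
 \sigma_{st}\le2^{13}n\theta .
\end{equation}

\para{A constant part of the charge lands in $F$}
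We claim that, for $(s,t)\in J'$,
\begin{equation}\label{eq:land}
 \sum_{(a,c)\in(A_{st}\times B_{st})\cap F}p_ap_c\ \ge\ 2^{-9}.
\end{equation}
Without the restriction to $F$, the sum is at least $2^{-8}$. Split $A_{st}$ into at most $\gamma$ classes of the form $8\eta\le p_a<16\eta$, with $\eta$ a power of two. Fix a class. The function $f=\min\{(p-q)_+,\eta\}$ equals $\eta$ on the class and $0$ on $B_{st}$. Let $\nu$ be the number of pairs outside $F$ that lead from the class to $B_{st}$. By symmetry of $x$ and Lemma~\ref{lem:test}(a),
\[
 \nu\,\tfrac\theta2\,\eta^2\le\E_x(f)\le\varepsilon\sigma\eta .
\]
Each of these pairs has $p_ap_c\le16\eta h$. Together they contribute at most $32\varepsilon\sigma h/\theta=2^{13}\varepsilon$. Over all classes we lose at most $2^{13}\varepsilon\gamma\le2^{-9}$, which proves~\eqref{eq:land}.

\para{No pair is charged too much}
Fix $(a,c)\in F$ and a scale $\sigma$, and let $h=256\,\theta/\sigma$ as before. Say that $(s,t)\in J'$ \emph{contributes} if $\sigma_{st}=\sigma$, $a\in A_{st}$, and $c\in B_{st}$. The charge on $(a,c)$ at this scale is
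\[
 \rho_\sigma(a,c)=\sum_{(s,t)\text{ contributing}}x(s,t)\,R_\sigma(s,a)\,R_\sigma(s,c).
\]
Group the contributing pairs by the power of two $\mu$ that satisfies
\[
 R_\sigma(s,a)\le\mu R_\sigma(s,c)<2R_\sigma(s,a).
\]
Both entries lie in $[1/(32n),1]$, so there are at most $2\gamma$ groups. For one group, take $f$ from Lemma~\ref{lem:test}(b). For a pair in the group, $R_\sigma(s,c)\le h$ gives $f(s)=R_\sigma(s,a)$, whereas $f(t)\le R_\sigma(t,a)\le\frac78R_\sigma(s,a)$. Therefore
\[
 \bigl(f(s)-f(t)\bigr)^2\ge\frac{R_\sigma(s,a)^2}{64}\ge\frac{\mu}{128}\,R_\sigma(s,a)\,R_\sigma(s,c).
\]
The pairs $(s,t)$ and $(t,s)$ cannot both contribute. So the group accounts for at most $128\,\E_x(f)/\mu\le128\,\varepsilon\min\{\sigma R_\sigma(a,c),256\,\theta\}$. Adding the groups,
\[
 \rho_\sigma(a,c)\le2^{16}\gamma\varepsilon\min\{\sigma R_\sigma(a,c),\theta\}.
\]
Now sum the last minimum over the scales allowed by~\eqref{eq:range}. The sum is at most $z(a,c)$. It is also at most $4\gamma\theta$, because the scales $\sigma\le\theta$ add at most $2\theta$ and there are at most $\gamma+7$ others. Thus
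\begin{equation}\label{eq:pay}
 \sum_\sigma\rho_\sigma(a,c)\le2^{18}\gamma^2\varepsilon\min\{z(a,c),\theta\}.
\end{equation}
Combining \eqref{eq:land} and~\eqref{eq:pay},
\[
 \sum_Jx\le2\sum_{J'}x\le2^{10}\sum_{(a,c)\in F}\sum_\sigma\rho_\sigma(a,c)\le2^{28}\gamma^2\varepsilon\sum_F\min\{z,\theta\},
\]
which is~\eqref{eq:goal}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The algorithms $\A_K$ and $\A_*$ are myopic. Consider a cooperative graph whose positive entries lie in $[1/U,U]$, any $L$, and the totals $x$ of any $L$-allocation. If $2^K\ge8N^3U$, then the totals of $\A_K$ $\alpha$-approximate $x$ with
\[
 \alpha=O(LK\log^2n).
\]
The totals of $\A_*$ $\alpha$-approximate $x$ with $\alpha=O(L\kappa\log^2\kappa\,\log^2n)$, where $\kappa=\log_2(8N^3U)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
Both algorithms are myopic by Lemma~\ref{lem:feasible}. By Lemma~\ref{lem:spectral}, we may apply Lemma~\ref{lem:core} to $\varepsilon x/L$. Every nonnegative vector $v$ on $P$ satisfies
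\[
 \low_k(v)=\sup_{\theta>0}\Bigl(\sum_P\min\{v,\theta\}-(|P|-k)\,\theta\Bigr),
\]
as one sees by letting $\theta$ approach its $k$th smallest entry. Hence $\low_k(z)\ge(\varepsilon/L)\,\low_k(x)$ for all $k$. By Lemma~\ref{lem:totals}, the totals of $\A_K$ are at least $z/(4(2K+1))$. This gives $\alpha=4(2K+1)L/\varepsilon$. For $\A_*$, keep only the term with the least $r$ such that $2^r\ge\kappa$. \qed
\end{proof}

Under proportional sharing, the planner may even ignore the matrices.

\begin{corollary}\label{cor:plain}
Consider a connected undirected network with $n$ nodes, link capacities in $[1,U]$, and policy~\eqref{eq:prop}. For a suitable $K=O(\log nU)$, the totals of $\A_K$ $O(L\log^2n\log nU)$-approximate those of every multicommodity flow that respects the link capacities and uses paths of length at most $L$. If the diameter is $\Delta$, every pair receives $\Omega\bigl(1/(n^2\Delta\log^2n\log nU)\bigr)$.
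\end{corollary}
\begin{proof}
Here $N\le n^2$, and the positive entries lie in $[1/(2nU),U]$. Let $c$ be the matrix of link capacities. The direct paths give $Q\ge c/4$, so Cauchy--Schwarz yields $\E_x\le L\E_c\le4L\E_Q$. Use this in place of Lemma~\ref{lem:spectral} in the last proof. For the final claim, compare with sending $1/n^2$ along a shortest path for each pair. \qed
\end{proof}

\section{No myopic algorithm does much better}

We now show that the factor $L$ cannot be avoided, and that neither balance nor relaying can be dropped. The bounds hold regardless of running time.

\subsection{Setup}

\para{Algorithms as walkers}
A \emph{walker} is a randomized procedure that starts at a terminal and moves along edges without U-turns. It knows the view of its route so far, including the matrix and the entry interface of the current node. At each node it moves on, accepts its route, or gives up.

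\begin{lemma}\label{lem:walker}
For every myopic algorithm $\B$ there is a walker such that, in every graph, each path $\pi$ without U-turns that starts at a terminal $s$ satisfies
\[
 \B(\pi)=b_s\cdot\Pr[\text{the walker from $s$ follows $\pi$ and accepts}].
\]
\end{lemma}
\begin{proof}
Let $\omega$ be a nonempty proper prefix of a view without U-turns. Put $V_0(\omega)=0$ and
\[
 V_{r+1}(\omega)=\sup_{M,\;i\ne\bot}\Bigl(\B\bigl(\omega,(M,i,\bot)\bigr)+\sum_{j\notin\{i,\bot\}}V_r\bigl(\omega,(M,i,j)\bigr)\Bigr).
\]
Realize $\omega$ as a line of nodes, attach a tree of depth $r$ to its end, and close all unused interfaces by leaves with zero matrices. Subtrees can be chosen independently. By induction, $V_r(\omega)$ is the supremum, over such trees, of the allocation of all extensions of $\omega$ that have no U-turn. All these paths start with the same interface pair, so by C1 its pair allocation bounds $V_r(\omega)$.

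The limit $V$ of the nondecreasing sequence $V_r$ obeys the same bound. For all $M$ and $i$, it satisfies
\[
 V(\omega)\ge\B\bigl(\omega,(M,i,\bot)\bigr)+\sum_{j\notin\{i,\bot\}}V\bigl(\omega,(M,i,j)\bigr).
\]
The walker leaves $s$ at $j$ with probability $V((M^{(s)},\bot,j))/b_s$. When it meets $(M,i)$ after $\omega$, it accepts or moves on with probabilities given by the terms on the right, divided by $V(\omega)$. It gives up with the remaining probability, and also if a denominator is zero. The product along a path telescopes. \qed
\end{proof}

\para{Layered graphs}
Let $m\ge3$ and $W=m^6$. We use layers of $W$ nodes, with all links present between consecutive layers. An \emph{inner} node has two adjacent layers. All inner nodes get the same matrix, which is invariant under renumbering the $2W$ non-local interfaces. We number these interfaces uniformly at random, independently at each inner node.

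Follow a walker from its first inner node for $m^2$ steps, or until it stops or reaches a node that is not inner. Except with probability $m^{-2}$, this part of its route can be coupled with an \emph{ideal run}. In an ideal run, the layer changes by independent fair $\pm1$ steps, and the entry interfaces at inner nodes are uniform and independent of these steps.

To see this, suppose that the current node is visited for the first time. Whichever interface the walker picks leads to a uniformly random one of the other $2W-1$ neighbors. Each adjacent layer has at least $W-m^2$ unvisited nodes, and each of them is reached with probability at least $1/(2W)$. So, except with probability $m^2/W$, the walker reaches a new node on a side chosen by a fair coin. At a new inner node the entry interface is uniform. The total error is at most $m^4/W=m^{-2}$.

\subsection{Results}

\begin{theorem}\label{thm:linear}
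For every myopic algorithm $\B$ and every $L\ge6$, the following graphs exist, with size and integer entries polynomial in $L$.
\begin{enumerate}
\item[(a)] A cooperative graph in which the minimum and the geometric mean of the totals of $\B$ are $O(1/L)$ times those of an $L$-allocation.
\item[(b)] A graph satisfying N1 and N2 in which the sum over $P$ of the totals of $\B$ is $O(1/L)$ times that of an $L$-allocation.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $y$ for the totals of $\B$.

\para{Part (a)}
Arrange $m=L-1$ layers in a cycle, so that $n=mW$. Set $M_{ij}=1$ and $M_{\bot i}=M_{i\bot}=2W$ for all non-local $i,j$. This is policy~\eqref{eq:prop}, with $b=4W^2$.

The planner sends $\varphi=W/m^2$ for each pair. It routes clockwise, in between $1$ and $m$ steps, and splits evenly over the intermediate nodes. By symmetry, each of the $mW^3$ clockwise transit pairs carries at most $n^2\varphi m/(mW^3)=1$. Each pair with a local interface carries at most $n^2\varphi/(mW^2)\le2W$. So this is an $L$-allocation.

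Let $d(s,t)$ be the cyclic distance between the layers of $s$ and $t$, or $1$ if the layers coincide. We bound the expectation of $\sum_\pi\B(\pi)\,d^2$, with $d$ evaluated at the ends of $\pi$, by considering three kinds of paths.
\begin{itemize}
\item Paths with a U-turn receive at most $2Wn$ in all, by C1. They contribute at most $2Wnm^2\le nb$.
\item Paths of length $\ell>m^2$ have $d^2\le\ell$.
\item For the remaining paths, use Lemma~\ref{lem:walker}. In an ideal run, the decisions of the walker are independent of the layer steps. Given that it accepts at length $\ell$, the mean of $d^2$ is at most $1+(\ell-1)=\ell$. Since $|d^2-\ell|\le m^2$, the coupling changes the expectation of $d^2-\ell$ on these accepted paths by at most $2$. So they contribute at most their share of $\sum_\pi\B(\pi)\ell(\pi)$, plus $2nb$, in expectation.
\end{itemize}
By C1, $\sum_\pi\B(\pi)\ell(\pi)$ is at most the sum of all matrix entries, which is $3nb$. Some numbering therefore has $\sum_Py\,d^2\le6nb$. The geometric mean of $d$ over $P$ is at least $(\lfloor(m-1)/2\rfloor!)^{2/m}=\Omega(m)$. By the inequality of arithmetic and geometric means, the geometric mean of $y$ is $O(b/(nm^2))=O(\varphi/m)$. The minimum of $y$ is no larger.

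\para{Part (b)}
Use layers $0,\dots,m$ in a line, with $m=L-3$. Link a terminal $s$ to all of layer $0$ and a terminal $t$ to all of layer $m$. Inner nodes have $M_{ij}=1$ for distinct non-local $i,j$. A node in layer $0$ or $m$ has entry $2W-1$, in both directions, between its link to the terminal and each of its other links. The terminals have $M_{\bot i}=M_{i\bot}=W(2W-1)$. All other entries are zero. Then N1 and N2 hold, and $b_s=b_t\le2W^3$.

The planner gives $W^{2-m}$ to each of the $W^{m+1}$ shortest paths in each direction. The loads on the three kinds of pairs are $1$, $W$, and $W^2$. So this is an $L$-allocation, and its sum is $2W^3$.

A valid path from $s$ has no U-turn and enters layer $1$. It ends at $t$ only if it reaches layer $m$ before it returns to layer $0$. A fair walk from $1$ does so with probability $1/m$. Its expected time to reach $0$ or $m$ is $m-1$, so it needs more than $m^2$ steps with probability at most $1/m$. By the coupling, the walker accepts at $t$ with probability at most $3/m$. The same holds from $t$. Some numbering thus has $y(s,t)+y(t,s)\le12W^3/m$. \qed
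\end{proof}

\begin{theorem}\label{thm:exp}
For every myopic algorithm $\B$ and every $m\ge1$, there are three trees with $2m+2$ nodes and entries in $\{0,1,2\}$ as follows. In each, an $(m+2)$-allocation gives $(m+2)^{-2}$ to every pair in $P$.
\begin{enumerate}
\item[(a)] The first satisfies N1 and N3, and $\B$ gives some pair at most $2^{1-m}$.
\item[(b)] The second satisfies N1 and N2, and $\B$ gives some pair at most $2^{1-m}$.
\item[(c)] The third is cooperative, and $\B$ gives some pair at most $2^{1-m}$ on paths without U-turns, hence also on loop-free paths.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a line of $m$ spine nodes. Attach leaves $s$ and $t$ at its ends, and a side leaf to each spine node. Spine nodes have $M_{ij}=1$ for distinct non-local $i,j$, and zero elsewhere. Call a leaf \emph{reflecting} if $M_{\bot1}=M_{1\bot}=M_{11}=1$, and \emph{absorbing} if $M_{\bot1}=M_{1\bot}=2$ and $M_{11}=0$. In (a), $s$ and $t$ are reflecting and the side leaves have zero matrices. In (b) all leaves are absorbing, and in (c) all are reflecting. The stated conditions hold, and the planner uses the shortest paths between the at most $m+2$ terminals.

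In each case, the valid paths from $s$ to $t$ that the statement counts avoid the side leaves. Let interface $1$ of every spine node point toward $s$. The way to $t$ is interface $2$ or $3$, which gives $2^m$ variants of the tree. Now build a full binary tree of spine nodes, with $s$ above its root and $2^m$ copies of $t$ as its leaves. Each variant corresponds to one branch, and its counted paths appear on that branch with the same views. All these paths are distinct and start with the pair $(\bot,1)$ of $s$. By C1 they receive at most $2$ in all, so some variant receives at most $2^{1-m}$. \qed
\end{proof}

\section{Related work}

\para{Allocation with local information}
The model, the GMA formula, and its feasibility are due to Giuliari et al.~\cite{gma}. The GLWP protocol~\cite{glwp} is built on GMA. Helia~\cite{helia} obtains much larger reservations in simulations, but in a different model: a node divides each pair allocation among the sources that request it, and each source shares its part among its paths. We know of no earlier bound polynomial in the path length for fair objectives in the myopic model. More broadly, Papadimitriou and Yannakakis~\cite{py} studied linear programs whose variables are set from local information, with ratios that depend on the number of variables per constraint. Here that number may be infinite.

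\para{Simultaneous fairness}
Approximate fairness in routing was studied by Kleinberg, Rabani, and Tardos~\cite{krt}, and our criterion is that of Goel and Meyerson~\cite{gm}. Cho and Goel~\cite{cg} achieve a logarithmic simultaneous approximation with a distributed algorithm. It updates prices over many rounds in response to the competing flows, which a myopic algorithm cannot observe.

\para{Random walks and routing}
Bounding one quadratic form by another through path length and congestion is the method of Sinclair~\cite{sinclair} and of Diaconis and Saloff-Coste~\cite{dsc}. For the minimum alone, our upper bound follows their route from multicommodity flows to rapid mixing. Lemma~\ref{lem:spectral} applies the method to a nonreversible walk observed at the terminals; see~\cite{gl} for related comparisons. The rows of $R_\sigma$ are a form of personalized PageRank~\cite{acl}, and Lemma~\ref{lem:test} uses standard truncation arguments from potential theory. The step we believe to be new is Lemma~\ref{lem:core}, which derives majorization from a spectral inequality.

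Schapira and Shahaf~\cite{ss} use random walks for oblivious routing, with guarantees in terms of the spectral gap. Ghaffari, Haeupler, and Zuzic~\cite{ghz} give oblivious routings that compete with hop-constrained optima. Both compute routes from the whole topology and take the amounts to be routed as input.

\section{Discussion and Conclusion}

On cooperative graphs, the best simultaneous ratio of a myopic algorithm against $L$-allocations lies between $\Omega(L)$ and $L\cdot\mathrm{polylog}(NU)$. The exponential decay of GMA is thus avoidable on these graphs. The remaining factor $L$ is the cost of diffusion: a walker that cannot tell directions apart needs about $L^2$ steps to advance by $L$.

\para{Relevance to networking}
MMA reads the same data as GMA and likewise keeps no state about other allocations. Its guarantee concerns the sum over all paths of a pair, and these paths may be longer than $L$ and contain loops. By Theorem~\ref{thm:exp}(c), no myopic algorithm can do without the loops. Traffic need not repeat an edge, however: cutting out the part between two traversals of an edge leaves a path that uses only interface pairs of the original. We do not give a protocol that collects the allocations of many paths, and we have not optimized the large constant in Lemma~\ref{lem:core}. We also do not claim that MMA is Pareto optimal.

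\para{Future work}
We do not know whether symmetry is necessary. Lemma~\ref{lem:spectral} does not use it, but Lemma~\ref{lem:core} does. It also remains to determine which logarithmic factors are inherent, in particular the one that depends on the range $U$ of the entries.

\appendix

\section{Lemmas used in the proof of global optimality}\label{app:aux}

\para{Proof of Lemma~\ref{lem:scale}}
We first bound the positive eigenvalues of $\Lambda$. Let $f$ be a unit eigenvector with eigenvalue $\lambda>0$. It sums to zero on each component, so some component contains $u,v$ with $(f(u)-f(v))^2\ge1/n$. The flow graph has at most $N$ vertices. Ignoring directions, it joins $u$ to $v$ by at most $N$ distinct arcs, each of weight at least $1/U$. Cauchy--Schwarz and~\eqref{eq:energy} give $1/n\le2NU\lambda$. Hence $\lambda\ge1/(2N^2U)$.

Put $\tau(\sigma)=\frac12\|R_\sigma(\delta_s-\delta_t)\|_1$. The vector $\delta_s-\delta_t$ is orthogonal to the kernel of $\Lambda$, so
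\[
 \tau(2^{-K})\le\tfrac12\sqrt{2n}\cdot2^{-K}\cdot2N^2U<\tfrac14 .
\]
For $\sigma=2^K$ we have $\sigma\ge2NU\ge2b_s$, so \eqref{eq:R} gives $R_\sigma(s,s)\ge2/3$. Then $R_\sigma(t,s)\le1/3$ and $\tau(2^K)\ge1/3$. Let $\sigma$ be the least scale in $\Sc_K$ with $\tau(\sigma)\ge1/4$. This choice is symmetric in $s$ and $t$, and $\sigma/2\in\Sc_K$.

Diagonalizing $\Lambda$ verifies the identity
\[
 2R_{\sigma/2}=R_\sigma+R_\sigma R_{\sigma/2}.
\]
Written as $R_\sigma=(2I-R_\sigma)R_{\sigma/2}$, it gives $\tau(\sigma)\le3\tau(\sigma/2)<3/4$. It also gives the entrywise bounds $R_{\sigma/2}\ge\frac12R_\sigma$ and $R_{\sigma/2}\ge\frac12R_\sigma R_{\sigma/2}\ge\frac14R_\sigma^2$. Therefore $z(s,t)\ge\frac\sigma2R_{\sigma/2}(s,t)\ge\frac\sigma8\langle p,q\rangle$. \qed

\para{Proof of Lemma~\ref{lem:test}}
For (a), let $g=R_\sigma(\delta_s-\delta_t)$. Since $f$ is a nondecreasing $1$-Lipschitz function of $g$, we have $(f(u)-f(v))^2\le(f(u)-f(v))(g(u)-g(v))$ for all $u,v$. Using $fg\ge0$ and $0\le f\le\eta$,
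\[
 \E_Q(f)\le\langle f,\Lambda g\rangle=\sigma\bigl(f(s)-f(t)\bigr)-\sigma\langle f,g\rangle\le\sigma\eta .
\]
For (b), each of the three functions $\phi$ in the minimum satisfies $(\sigma I+\Lambda)\phi\ge0$, that is, $D_\sigma\phi\ge Q\phi$. As $D_\sigma$ is diagonal and $Q\ge0$, their pointwise minimum $f$ satisfies this too. Since $0\le f\le R_\sigma\delta_a$,
\[
 \E_Q(f)\le\langle f,(\sigma I+\Lambda)f\rangle\le\langle R_\sigma\delta_a,(\sigma I+\Lambda)f\rangle=\sigma f(a).
\]
Finally, $f(a)\le\mu\min\{R_\sigma(a,c),h\}$. \qed

\section{Proofs of supplementary properties}\label{app:supp}

The three supplementary requirements of~\cite{gma} hold for $\A_K$ on every allocation graph.

\para{Usability}
Every valid path has $\A_K(\pi)\ge\G(\pi)/2>0$.

\para{Efficiency}
Evaluating \eqref{eq:scale} and \eqref{eq:gma} takes a number of arithmetic operations linear in the total size of the on-path matrices. This is repeated $O(K)$ times.

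\para{Monotonicity}
Increase one pair allocation used by a loop-free path. We show that no $\G^\sigma$ decreases; for $\G$ this is proved in~\cite{gma}. We may assume that the path was valid before.

If the pair is non-local, only the entry $M^\sigma_{ij}$ changes, and it grows. Its ratios to its row and column sums do not decrease, so no term of~\eqref{eq:gma} decreases.

If the pair is $(\bot,j)$ at the first node, that node enters~\eqref{eq:gma} only through $M^\sigma_{\bot j}$ and $M^\sigma_{\bot j}/\CON^\sigma_j$. The quantity $r=M_{\bot j}/(\sigma+b)$ grows, and with it $M^\sigma_{\bot j}=\sigma r$. Moreover,
\[
 \frac{\CON^\sigma_j}{r}=\sigma+\sum_{i\ne\bot}\Bigl(\frac{M_{ij}}r+\min\Bigl\{\frac{M_{ij}}r,\ M_{i\bot}\Bigr\}\Bigr)
\]
does not increase, so the ratio does not decrease. For the pair $(i,\bot)$ at the last node, the same argument applies with $r=M_{i\bot}/(\sigma+b)$ and $\DIV^\sigma_i$. \qed

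\end{document}
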